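# Renewable Composite Quantile Estimation with Logarithmic Memory and an Optimal Numerical Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a renewable estimator can follow the full-data weighted composite quantile regression (WCQR) estimator in a nonparametric model. The limit theorem of Chen, Fang and Lin (2022) contains an interpolation remainder, and making it negligible takes a grid of polynomial size in the sample size $N$. We construct an estimator that stores no grid, uses $O(\log N)$ bits, and satisfies their limit theorem without the remainder. If the conditional distribution has $s\ge2$ derivatives in the covariate and the bandwidths have the optimal order, its distance from the full-data estimator is $O(N^{-1/2+1/(20s+10)}\log^2N)$, well below the statistical error $N^{-2/5}$. The gain comes from observations outside the kernel window. We also prove that, for weights other than step functions, no one-pass algorithm with $N^{o(1)}$ bits has a better exponent over this smoothness class.

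## 1 Introduction

### 1.1 Problem Setup and Challenges

This paper concerns the regression model

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1}$$

with $\varepsilon$ independent of $X$, and more generally any smoothly varying conditional distribution of $Y$ given $X$. Independent copies of $(X,Y)$ arrive in chunks $\mathcal D_1,\mathcal D_2,\dots$, and only a summary survives from one chunk to the next. The target is

$$r(x;J)=\int_0^1J(\tau)Q_{Y|x}(\tau)\,d\tau ,$$

where $Q_{Y|x}$ is the conditional quantile function. Suitable weights $J$ give $m(x)$ or $\sigma(x)$. The *numerical error* of a renewable estimator is its distance from the oracle estimator, which uses the same kernel weights but keeps all the data.

The first challenge is nonlinearity. The oracle depends on the whole conditional distribution function (CDF), and no fixed finite set of CDF values determines it.

The second challenge is that linearization leaves a storage problem. The influence function is unknown, and a small memory can hold only a crude picture of it.

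The third challenge is optimality. A lower bound must cover algorithms that use every observation, including those with zero kernel weight.

### 1.2 Existing Works and Motivations

Earlier methods fall into three groups. The first tracks finitely many parameters. It includes renewable linear quantile regression (Jiang and Yu, 2022) and stochastic approximation of superquantiles (Bardou et al., 2009), which is suited to step weights $J$. The second treats nonparametric mean or quantile curves through candidate bandwidths or growing bases (Yang and Yao, 2021; Quan and Lin, 2022; Yi et al., 2026; Zhan, 2026). The third stores an approximate distribution function. General quantile sketches belong here, and they use order $1/\delta$ words for rank error $\delta$ (Karnin et al., 2016).

The closest work, Chen, Fang and Lin (2022), hereafter CFL, is in the third group. It updates a kernel estimate of the CDF at $q$ fixed nodes and interpolates with degree $l$. For evenly spread nodes, its main result (Theorem 4 there) gives asymptotic normality after subtracting a remainder of order $q^{-(l+1)}$. The bias and variance are perturbed at the same order. This remainder is negligible only when $q\gg N^{2/(5l+5)}$, and Remark 2 below shows that no other choice of fixed nodes avoids it.

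Our motivation is that about $N^{1/5}$ observations pass between two visits to the kernel window. They can be used to evaluate the influence function at the one response currently held, so that the function is never stored.

Several ingredients come from earlier work. Holding one sample and evaluating it with later ones appears in constant-space entropy estimation (Acharya et al., 2019; Aliakbarpour et al., 2022). Young et al. (2026) use an auxiliary window around the kernel window for offline score adaptation. We also use recentered influence functions (Firpo et al., 2009), multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015), and the formula of Rockafellar and Uryasev (2000). Measuring the information retained at each stage of a stream is familiar from Braverman et al. (2020).

### 1.3 Contributions and Article Frame

For an integer $s\ge2$, put

$$\lambda=\frac{s}{10s+5},\qquad \gamma_s=\frac25+\lambda=\frac12-\frac1{20s+10}.$$

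The method has the following properties.

1. *Oracle comparability.* With bandwidths of order $N^{-1/5}$, its numerical error is $O(N^{-\gamma_s}\log^2N)$. Here $\gamma_2=12/25$, and the smoothness assumed by CFL gives $\gamma_4=22/45$. The limit theorem holds with no remainder and with the exact oracle bias and variance.
2. *Memory efficiency.* It keeps a fixed number of $O(\log N)$-bit registers. It needs no terminal time and no restriction on chunk sizes.
3. *Model generality.* Two derivatives in the covariate and a Lipschitz condition in the response suffice. The structure (1) is not needed.
4. *Optimality.* For weights other than step functions, every $S$-bit algorithm with $S\le N^{1/7}$ has worst-case numerical error at least $cS^{-2}N^{-\gamma_s}$.

To our knowledge, neither the upper nor the lower bound has appeared before.

Section 2 gives preliminaries, Section 3 the method, and Section 4 the theorems. Lemmas and proofs are in the supplementary material at the end.

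### 1.4 Notations

We fix $x$ and write $F=F_{Y|x}$, $r=r(x;J)$, and $f_X$ for the density of $X$. Observations are numbered $i=1,\dots,N$ in order of arrival, and $h_i$ is the bandwidth of the chunk containing $i$. Put

$$w_i=h_i^{-1}K\{(X_i-x)/h_i\},\quad W_N=\sum_{i\le N}w_i,\quad \underline h=\min_{i\le N}h_i,\quad n_*=N\underline h .$$

The indicator is $I(\cdot)$, the $L^p$ norm of a random variable is $\|\cdot\|_p$, and $y^*$ is $y$ clipped to $[0,1]$. Ratios with zero denominator are set to zero. Constants $c,C>0$ depend only on the constants in the assumptions.

## 2 Preliminary

### 2.1 L-Estimation and the Oracle Estimator

As in CFL, a known interval contains the quantiles weighted by $J$. We rescale the response so that this interval is $[0,1]$. With $\Lambda(u)=\int_u^1J$, Fubini's theorem gives $r=\int_0^1\Lambda(F(z))\,dz$. The oracle estimator is

$$\widehat r_N=\int_0^1\Lambda(\widehat F_N(z))\,dz,\qquad \widehat F_N(z)=W_N^{-1}\sum_{i\le N}w_iI(Y_i\le z).$$

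This is the CFL estimator without interpolation. For a common bandwidth it is the offline local L-estimator (Boente and Fraiman, 1994). The recentered influence function (Serfling, 1980) is

$$\phi(y)=r-\int_0^1J(F(z))\{I(y\le z)-F(z)\}\,dz .$$

Let $J$ be piecewise Lipschitz and left-continuous, with jumps $a_k$ at $\tau_k$, $k=1,\dots,d$. Then $J(u)=J_0(u)+\sum_ka_kI(u>\tau_k)$, where $J_0$ is bounded and Lipschitz on $\mathbb R$. Put $\Lambda_0(u)=\int_u^1J_0$, and let $\xi_k$ be the unique solution of $F(\xi_k)=\tau_k$. Direct integration gives

$$\phi(y)=\int_0^1\{\Lambda_0(F)+J_0(F)F\}\,dz-\int_0^1I(y\le z)J_0(F(z))\,dz+\sum_ka_k\{\max(\xi_k,y^*)-\tau_k\xi_k\}. \tag{2}$$

### 2.2 Standard Inequalities

We use two results found in Boucheron et al. (2013). Rosenthal's inequality states that independent centered $V_i$ satisfy

$$\Big\|\sum V_i\Big\|_6\le C\Big(\sum\mathbb EV_i^2\Big)^{1/2}+C\Big(\sum\mathbb EV_i^6\Big)^{1/6}.$$

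The entropy inequality states that $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}\exp f$ for probability measures $\nu,\nu_0$ and bounded $f$.

## 3 Methodology

We replace each $Y_i$ in the kernel window by a pseudo-response $Z_i$ that approximates (2). A *probe* estimates the second term of (2). Two *sweeps* supply the constant term and the $\xi_k$. All auxiliary uniform variables are independent of each other and of the data.

### 3.1 Epochs and Cycles

Epoch $e\ge0$ consists of the indices $2^e\le i<2^{e+1}$. With $c_0$ from Assumption 3 below, put

$$g_e=c_02^{-e/5},\qquad H_e=c_02^{-e/(10s+5)}.$$

An observation is *inner* for $e$ if $|X-x|\le g_e$, and *outer* if $H_e<|X-x|\le2H_e$. In epoch $e$, only inner observations can have $w_i\neq0$. A *cycle* is an inner observation together with the outer ones that arrive before the next inner one.

Fix a polynomial $\Omega$ with $\int_{1<|v|\le2}\Omega(v)v^j\,dv=I(j=0)$ for $0\le j<s$. For a set $\mathcal A$ of outer observations, put $\omega_i=\Omega\{(X_i-x)/H_e\}$ and

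$$G_{\mathcal A}(z)=\frac{\sum_{i\in\mathcal A}\omega_iI(Y_i\le z)}{\max\{\sum_{i\in\mathcal A}\omega_i,\ \#\mathcal A/4\}} .$$

### 3.2 Probes

Let $y$ be the inner response of a cycle. A *trial of level $\ell$* draws $U$ uniformly on $[0,1]$ and reads the next $2^\ell$ outer observations $\mathcal A$, whose first half is $\mathcal A'$. It returns

$$I(y\le U)\{J_0(G_{\mathcal A}(U))-J_0(G_{\mathcal A'}(U))\},$$

with the subtracted term omitted when $\ell=0$.

*Pass $p$* averages $2^{p-\ell}$ trials of level $\ell$ for each $\ell=0,\dots,p$, and adds the averages. It uses $(p+1)2^p$ outer observations. The probe runs passes $0,1,\dots,e$ in turn until the cycle ends. Its output $A$ is the value of the last completed pass, or zero if there is none.

A *point probe* at $z$ follows the same timetable, but pass $p$ returns $J_0(G_{\mathcal A}(z))$, where $\mathcal A$ holds the first $2^p$ observations of that pass. Its output is $A'(z)$.

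### 3.3 Sweeps

The sweeps for epoch $e\ge1$ run during epoch $e-1$, using the windows and timetable of epoch $e$. Put $b=\lceil2^{e/20}\rceil$, $M_1=\lceil b^8/e\rceil$ and $M_2=b^5$. Sweep $k\in\{1,2\}$ visits nodes $z_j$ one at a time, with $z_j$ uniform on $((j-1)/M_k,j/M_k]$. A *group* $\mathcal G$ consists of $b^8$ fresh cycles. Let $\widehat F_{\mathcal G}$ be the fraction of its inner responses that are at most the current node.

The first sweep reads one group per node, runs a point probe in each cycle, and computes

$$\rho_{1j}=\Lambda_0(\widehat F_{\mathcal G})+b^{-8}\sum_{i\in\mathcal G}I(Y_i\le z_j)A_i'(z_j).$$

The second sweep then reads $b^2$ groups per node. With $\bar F_j$ the mean of their fractions, it computes the bias correction

$$\rho_{2j}=\Lambda_0(\bar F_j)-b^{-2}\sum_{\mathcal G}\Lambda_0(\widehat F_{\mathcal G}).$$

The outputs are

$$\widehat\rho_e=\frac1{M_1}\sum_j\rho_{1j}+\frac1{M_2}\sum_j\rho_{2j},\qquad \widehat\xi_{k,e}=\frac1{M_2}\sum_jI(\bar F_j\le\tau_k).$$

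They are set to zero if $e=0$ or if the sweeps do not finish within epoch $e-1$.

### 3.4 The Renewable Estimator and Algorithm

For an inner observation $i$ of epoch $e$, with probe output $A_i$, define

$$Z_i=\widehat\rho_e-A_i+\sum_ka_k\{\max(\widehat\xi_{k,e},Y_i^*)-\tau_k\widehat\xi_{k,e}\}.$$

Our estimator $\widetilde r_N$ is $W_N^{-1}\sum_{i\le N}w_iZ_i$, clipped to $[-\int|J|,\int|J|]$.

**Algorithm 1.** For each observation $i$ of the current chunk, lying in epoch $e$:

1. If it is inner, close the running probe and add the held observation's term $wZ$ to the numerator. Then hold $(w_i,Y_i^*)$, add $w_i$ to the denominator, and start a new probe.
2. If it is outer, feed it to the running probe.
3. In every case, feed it to the sweeps for epoch $e+1$.
4. At the end of the epoch, close the probe as in step 1 and load the new sweep outputs.

At a query, the running probe is read as if it were closed. Every quantity is a counter, a running sum or a single held value. So the number of registers is fixed, and each observation costs $O(1)$ arithmetic operations and function evaluations.

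## 4 Theoretical Analyses

### 4.1 Numerical Error and Asymptotic Distribution

**Assumption 1.** On a neighborhood of $x$, $f_X$ is bounded away from zero. There, $f_X(u)$ and $f_X(u)F_{Y|u}(z)$ have $s\ge2$ continuous derivatives in $u$, bounded uniformly in $z\in[0,1]$. The maps $z\mapsto F_{Y|u}(z)$ are uniformly Lipschitz on $[0,1]$.

**Assumption 2.** The kernel $K$ is bounded, symmetric, supported in $[-1,1]$, and has integral one.

**Assumption 3.** The bandwidths are deterministic, $h_i\le c_0i^{-1/5}$ for a known $c_0$, and $n_*\ge1$. They may depend on $N$.

**Assumption 4.** The weight $J$ is piecewise Lipschitz with finitely many pieces, and is supported in a compact subinterval of $(F(0),F(1))$. At each jump, $|F(z)-\tau_k|\ge c|z-\xi_k|$ for $z\in[0,1]$.

CFL's smoothness conditions, imposed over the range of the nodes with $\sigma(x)>0$, give Assumption 1 with $s=4$. The last part of Assumption 4 follows from a positive density at the $\xi_k$, as presupposed by CFL's variance formula. Assumption 3 allows the optimal bandwidth order and undersmoothing. It excludes oversmoothing, where the bias dominates.

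**Theorem 1.** *Under Assumptions 1–4, for all $N\ge2$,*

$$\|\widetilde r_N-\widehat r_N\|_2\le C\left\{\frac{N^{-\lambda}\log^2N}{\sqrt{n_*}}+\frac1{n_*}\right\}.$$

*The bound remains valid for an implementation with $O(\log N)$ bits in total. If $\underline h\asymp N^{-1/5}$, it is $O(N^{-\gamma_s}\log^2N)$.*

To state the limit law, put $v_N=N^{-2}\sum_{i\le N}h_i^{-1}$ and

$$B_{m,x}=-\frac{\int v^2K(v)\,dv}{2}\int_0^1J(F(z))\Big\{\partial_x^2F_{Y|x}(z)+2\,\partial_xF_{Y|x}(z)\frac{f_X'(x)}{f_X(x)}\Big\}dz,$$

$$\Sigma_{m,x}=\frac{\int K^2}{f_X(x)}\int_0^1\!\!\int_0^1J(F(z))J(F(z'))\{F(z\wedge z')-F(z)F(z')\}\,dz\,dz'.$$

These are the interpolation-free constants of CFL's Corollary 5.

**Theorem 2.** *Under Assumptions 1–4, if $n_*\to\infty$ and $\liminf n_*v_N>0$, then*

$$v_N^{-1/2}\Big\{\widetilde r_N-r-B_{m,x}\,N^{-1}\sum_{i\le N}h_i^2\Big\}\xrightarrow{d}N(0,\Sigma_{m,x}).$$

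The bandwidth conditions hold for a common bandwidth of order $N^{-1/5}$. They also hold, for any chunk sizes, if chunk $t$ uses a bandwidth of order $N_t^{-a}$, where $N_t$ is the cumulative sample size and $1/5\le a<1$.

**Remark 1.** The weight must be fixed before the stream starts, whereas CFL's grid can be reused for any weight. Finitely many weights can be run in parallel and combined linearly afterwards, which is the form of CFL's trimmed estimators. Our results are pointwise in $x$, and we make no claim of superiority in small samples.

### 4.2 Optimality of the Numerical Error

An *$S$-bit algorithm* reads the observations one at a time and has at most $2^S$ states between them. Its transitions and output may depend arbitrarily on $N$, on the time index, and on a random seed independent of the data.

**Theorem 3.** *Let $J$ be piecewise continuously differentiable, supported in a compact subinterval of $(0,1)$, and not a step function. Let Assumption 2 hold, and let $c_1N^{-1/5}\le h_i\le c_0i^{-1/5}$ for $i\le N$. For all large $N$, all $1\le S\le N^{1/7}$, and every $S$-bit algorithm with output $\check r$, the following hold.*

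*(i) Some distribution satisfying Assumptions 1 and 4, with constants free of $N$ and $S$, has*

$$\|\check r-\widehat r_N\|_2\ge cS^{-2}N^{-\gamma_s}.$$

*(ii) Some distribution of the form (1), with constant $m$ and $\sigma$, has $\|\check r-\widehat r_N\|_2\ge cS^{-2}N^{-1/2}$. For fixed $k$, the first $k$ derivatives of its error CDF inside its support are uniformly bounded whenever $S^{k-1}\le N^{1/10}$.*

Theorems 1 and 3 together identify the exponent.

**Corollary 4.** *In the setting of Theorem 3, consider the class defined by Assumptions 1 and 4 with sufficiently generous fixed constants. If $C\log N\le S=N^{o(1)}$, the minimax numerical error of $S$-bit algorithms over this class is $N^{-\gamma_s+o(1)}$.*

Within the smaller model (1) under CFL's smoothness, these results place the optimal exponent between $22/45$ and $1/2$. We do not determine it there.

**Remark 2.** CFL's remainder is intrinsic to fixed nodes. Take an interval on which $J$ has one sign and is bounded away from zero, and split it into $2q$ equal parts. At least $q$ parts have no node in their interior. On those parts, add nonnegative smooth bumps of height $cq^{-(l+1)}$ to the uniform CDF. This keeps $l+1$ derivatives bounded and leaves the joint law of the node statistics unchanged. It moves $r$ by order $q^{-(l+1)}$.

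**Remark 3.** Logarithmic memory is necessary. Given its seed, an $S$-bit algorithm has at most $2^S$ outputs. Under a prior making $r$ uniform on an interval, its mean error is therefore at least $c2^{-S}$. Accuracy $O(N^{-2/5})$ forces $S\ge\frac25\log_2N-C$.

## Supplementary Material

### A.1 Linearization of the Oracle

Assumptions 1 and 2 and Taylor's formula give, uniformly in $z\in[0,1]$ and $1\le p\le6$,

$$\mathbb E|w_i|^p\le Ch_i^{1-p},\qquad |\mathbb Ew_i-f_X(x)|+\big|\mathbb E[w_i\{I(Y_i\le z)-F(z)\}]\big|\le Ch_i^2. \tag{3}$$

Define $\mathcal B=\{W_N\ge Nf_X(x)/2\}$ and

$$\bar r_N=r+\frac1{Nf_X(x)}\sum_{i\le N}w_i\{\phi(Y_i)-r\}.$$

**Lemma A.1.** *We have $\mathbb P(\mathcal B^c)\le Cn_*^{-3}$ and*

$$\Big\|\Big\{\widehat r_N-W_N^{-1}\sum w_i\phi(Y_i)\Big\}I(\mathcal B)\Big\|_2+\|\widehat r_N-\bar r_N\|_2\le C/n_* .$$

*Proof.* Let $V(z)=N^{-1}\sum w_i\{I(Y_i\le z)-F(z)\}$. Note that $N^{-1}\sum h_i^2\le CN^{-2/5}\le Cn_*^{-1/2}$. So (3) and Rosenthal's inequality give

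$$\|V(z)\|_6+\|W_N/N-f_X(x)\|_6\le Cn_*^{-1/2}. \tag{4}$$

Markov's inequality now bounds $\mathbb P(\mathcal B^c)$. On $\mathcal B$ we have $|\widehat F_N-F|=N|V|/W_N\le C|V|$. For real $u,v$,

$$|\Lambda(v)-\Lambda(u)+J(u)(v-u)|\le C(v-u)^2+C|v-u|\sum_kI(|u-\tau_k|\le|v-u|).$$

Take $u=F(z)$ and $v=\widehat F_N(z)$. On $\mathcal B$, the first term has $L^2$ norm at most $C/n_*$. By Assumption 4 and (4), the $k$th remaining term has norm at most

$$C\big\|V(z)I\{|V(z)|\ge c|z-\xi_k|\}\big\|_2\le C\min\{n_*^{-1/2},\ n_*^{-3/2}(z-\xi_k)^{-2}\}.$$

This integrates over $z$ to at most $C/n_*$. Since $W_N^{-1}\sum w_i\phi(Y_i)=r-\int J(F)(\widehat F_N-F)$, the first bound follows.

On $\mathcal B$, replacing $W_N$ by $Nf_X(x)$ costs at most $C|W_N/N-f_X(x)|\int|V|$, whose norm is at most $C/n_*$ by (4). Off $\mathcal B$, Hölder's inequality gives the bound $\|\widehat r_N-\bar r_N\|_6\,\mathbb P(\mathcal B^c)^{1/3}\le C/n_*$. ∎

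### A.2 Accuracy of the Probes

In A.2 and A.3, $e$ exceeds a sufficiently large constant, and $\epsilon_e=e^{3/2}2^{-\lambda e}$.

**Lemma A.2.** *There is a deterministic function $\psi_e$, with Lipschitz constant at most $C$, such that the following hold in a complete cycle. Given the inner observation, with response $y$,*

$$\mathbb EA=\Psi_e(y):=\int_0^1I(y\le z)\psi_e(z)\,dz,\qquad \operatorname{Var}A\le C\epsilon_e^2,$$

$$\mathbb EA'(z)=\psi_e(z),\qquad \mathbb E\{A'(z)-J_0(F(z))\}^2\le C\epsilon_e^2 .$$

*In particular, $\sup_z|\psi_e(z)-J_0(F(z))|\le C\epsilon_e$.*

*Proof.* An observation is outer with probability $2H_ef_X(x)+O(H_e^2)$. For an outer observation, the moment conditions on $\Omega$ give

$$\mathbb E\omega=\tfrac12+O(H_e),\qquad \mathbb E[\omega\{I(Y\le z)-F(z)\}]=O(H_e^s)=O(2^{-\lambda e}).$$

With bars denoting averages over $\mathcal A$,

$$G_{\mathcal A}(z)-F(z)=\frac{\overline{\omega\{I(Y\le z)-F(z)\}}-F(z)(1/4-\bar\omega)_+}{\max(\bar\omega,1/4)} .$$

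Since $(1/4-\bar\omega)_+\le|\bar\omega-\mathbb E\omega|$, a set of $2^\ell$ outer observations satisfies

$$\mathbb E\{G_{\mathcal A}(z)-F(z)\}^2\le C(2^{-\ell}+2^{-2\lambda e}). \tag{5}$$

Also $\mathbb E|G_{\mathcal A}(z)-G_{\mathcal A}(z')|\le C|z-z'|$. Hence $\psi^{(\ell)}(z)=\mathbb EJ_0(G_{\mathcal A}(z))$ is Lipschitz uniformly in $\ell$. Put $\psi^{(-1)}=0$.

Let $D$ be the number of outer observations in the cycle. Let $P$ be the last completed pass, with $P=-1$ if there is none. Then $P$ is a function of $D$, and $D$ is independent of the inner observation. Given both, the outer observations are i.i.d. from the outer law. Define $\psi_e=\mathbb E\psi^{(P)}$.

Given $P=p$, the level means telescope to $\int I(y\le z)\psi^{(p)}(z)\,dz$, and the point probe has mean $\psi^{(p)}(z)$. This proves the two mean identities. By (5), the conditional variance of pass $p$ is at most

$$C\sum_{\ell\le p}2^{\ell-p}(2^{-\ell}+2^{-2\lambda e})\le C\{(p+1)2^{-p}+2^{-2\lambda e}\}.$$

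By (5) again, its squared bias about $\int I(y\le z)J_0(F(z))\,dz$ is at most $C(2^{-p}+2^{-2\lambda e})$. The same bound holds for the mean squared error of the point probe about $J_0(F(z))$. So both unconditional mean squared errors are at most $C(e\,\mathbb E2^{-P}+2^{-2\lambda e})$, and this includes the case $P=-1$.

If $P<e$, pass $P+1$ was not completed, so $D+1\le(e+1)2^{P+2}$. Moreover $\mathbb P(D=j)=\pi(1-\pi)^j$ with $\pi\asymp g_e/H_e=2^{-2\lambda e}$. Thus

$$\mathbb E2^{-P}\le2^{-e}+Ce\,\mathbb E\frac1{D+1}=2^{-e}+Ce\,\frac{\pi\log(1/\pi)}{1-\pi}\le Ce^22^{-2\lambda e}.$$

This gives the two second-moment bounds. ∎

### A.3 Accuracy of the Sweeps

**Lemma A.3.** *With $\rho_e=\int_0^1\{\Lambda_0(F)+\psi_eF\}\,dz$,*

$$\|\widehat\rho_e-\rho_e\|_2\le Ce^22^{-\gamma_se},\qquad \|\widehat\xi_{k,e}-\xi_k\|_4\le C2^{-e/4}.$$

*Proof.* The sweeps need at most $Cb^{16}/e$ cycles. The number of inner observations available is binomial with mean of order $2^{4e/5}\asymp b^{16}$. By Chernoff's bound, the sweeps fail to finish with probability at most $\exp(-c2^{4e/5})$. All outputs are bounded, so we may analyze sweeps run on an unlimited sequence of i.i.d. cycles.

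Let $F^\circ$ be the CDF of an inner response. It is Lipschitz on $[0,1]$, and symmetry of the window gives $|F^\circ-F|\le Cg_e^2\le Cb^{-8}$. Define

$$R_z(v)=\Lambda_0(v)-\Lambda_0(F^\circ(z))+J_0(F^\circ(z))\{v-F^\circ(z)\}.$$

Then $|R_z(v)|\le C\{v-F^\circ(z)\}^2$. Given the node, binomial fourth moments yield $\|R_z(\widehat F_{\mathcal G})\|_2\le Cb^{-8}$ and $\|R_z(\bar F_j)\|_2\le Cb^{-10}$.

*Main term.* With $F^\circ$ evaluated at $z_j$,

$$\rho_{1j}-R_{z_j}(\widehat F_{\mathcal G})=\Lambda_0(F^\circ)+J_0(F^\circ)F^\circ+b^{-8}\sum_{i\in\mathcal G}I(Y_i\le z_j)\{A_i'(z_j)-J_0(F^\circ)\}.$$

By Lemma A.2, given $z_j$ this has variance at most $C\epsilon_e^2b^{-8}$ and mean $\Phi(z_j)$, where $\Phi=\Lambda_0(F^\circ)+\psi_eF^\circ$. The function $\Phi$ is Lipschitz. So $M_1^{-1}\sum_j\Phi(z_j)$ has mean $\int\Phi$ and variance at most $CM_1^{-3}$. Taylor's formula gives $|\int\Phi-\rho_e|\le C(\epsilon_eg_e^2+g_e^4)$. Therefore the average over $j$ of the displayed quantity differs from $\rho_e$, in $L^2$, by at most

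$$C\{\epsilon_e(M_1b^8)^{-1/2}+M_1^{-3/2}+\epsilon_eg_e^2\}\le Ce^22^{-\gamma_se}.$$

*Remainders.* Let $B_0=\int_0^1\mathbb ER_z(\widehat F_{\mathcal G})\,dz$, with the group evaluated at node $z$. The average remainder of the first sweep has mean $B_0$ and standard deviation at most $Cb^{-8}M_1^{-1/2}$. In the second sweep the linear terms cancel, so

$$\rho_{2j}=R_{z_j}(\bar F_j)-b^{-2}\sum_{\mathcal G}R_{z_j}(\widehat F_{\mathcal G}).$$

Its average over $j$ is within $C(b^{-10}+b^{-8}M_2^{-1/2})$ of $-B_0$ in $L^2$. The two copies of $B_0$ cancel. What remains is at most $Cb^{-10}\le C2^{-e/2}$, and $\gamma_s<1/2$. This proves the first bound.

*Quantiles.* Let $\iota_j=|I(\bar F_j\le\tau_k)-I(z_j\le\xi_k)|$. If $\iota_j=1$, then $|\bar F_j-F(z_j)|\ge|F(z_j)-\tau_k|\ge c|z_j-\xi_k|$. Chebyshev's inequality gives

$$\mathbb E\sum_j\iota_j\le M_2\int_0^1\min\{1,Cb^{-10}(z-\xi_k)^{-2}\}\,dz\le C.$$

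The $\iota_j$ are independent indicators, so $\mathbb E\exp(\sum\iota_j)\le C$. Finally, $M_2|\widehat\xi_{k,e}-\xi_k|\le1+\sum_j\iota_j$ and $M_2\ge2^{e/4}$. ∎

### A.4 Proof of Theorem 1

Fix a large $e$ with $2^e\le N$, and let $\mathcal E$ be the part of epoch $e$ up to time $N$. By (2), an inner observation $i\in\mathcal E$ satisfies

$$Z_i-\phi(Y_i)=\{\Psi_e(Y_i)-A_i\}+\mu_e+\int_0^1\eta_e(z)\{I(Y_i\le z)-F(z)\}\,dz, \tag{6}$$

where

$$\mu_e=\widehat\rho_e-\rho_e+\sum_ka_k\int_{\xi_k}^{\widehat\xi_{k,e}}(F-\tau_k)\,dz,$$

$$\eta_e(z)=J_0(F(z))-\psi_e(z)+\sum_ka_k\{I(z>\xi_k)-I(z>\widehat\xi_{k,e})\}.$$

Both are independent of the data in $\mathcal E$. Since $F$ is Lipschitz, Lemmas A.2 and A.3 give

$$\|\mu_e\|_2\le Ce^22^{-\gamma_se},\qquad \Big\|\int|\eta_e|\Big\|_2\le C\epsilon_e .$$

Put $u_e=(2^e/\underline h)^{1/2}$. As $\underline h\le c_02^{-e/5}$, we have $2^{3e/5}\le Cu_e$. We multiply (6) by $w_i$, sum over $\mathcal E$, and bound the three terms in turn.

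*First term.* Let $A_i^\infty$ be the output obtained if the probe may finish its cycle beyond $\mathcal E$, keeping the windows of epoch $e$. If $i<i'$ are both inner, then $A_i^\infty$ is determined by time $i'$. Given the history up to $i'$, the variable $A_{i'}^\infty-\Psi_e(Y_{i'})$ has mean zero. Hence the variables $w_i\{A_i^\infty-\Psi_e(Y_i)\}$ are orthogonal. By (3) and Lemma A.2, their sum has norm at most $C\epsilon_eu_e$.

Only the last inner observation of $\mathcal E$ can have $A_i\ne A_i^\infty$, and both values are at most $Ce$ in size. Let $p_e\asymp2^{-e/5}$ be the probability of being inner. The squared norm of this correction is at most

$$Ce^2\underline h^{-1}\sum_{j\ge0}(1-p_e)^j\le Ce^22^{e/5}/\underline h\le C\epsilon_e^2u_e^2 .$$

*Second term.* By independence and (3), its norm is at most $C\|\mu_e\|_2(2^e+u_e)\le Ce^22^{-\lambda e}u_e$.

*Third term.* By (3), uniformly in $z$,

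$$\Big\|\sum_{i\in\mathcal E}w_i\{I(Y_i\le z)-F(z)\}\Big\|_2\le C(u_e+2^eg_e^2)\le Cu_e .$$

Conditioning on $\eta_e$ and applying Minkowski's inequality bounds this term by $C\epsilon_eu_e$.

The boundedly many early epochs have bounded pseudo-responses and contribute at most $C\underline h^{-1/2}$. Since $\lambda<1/2$, summing over $e$ gives

$$\Big\|\sum_{i\le N}w_i\{Z_i-\phi(Y_i)\}\Big\|_2\le CN^{-\lambda}(\log^2N)(N/\underline h)^{1/2}.$$

On $\mathcal B$, divide by $W_N$ and apply Lemma A.1. Clipping cannot increase the distance to $\widehat r_N$, because $|\widehat r_N|\le\int|J|$. Off $\mathcal B$, both estimators are bounded and $\mathbb P(\mathcal B^c)\le Cn_*^{-3}$. This proves the bound.

*Finite precision.* Keep counters exactly. Round every other stored quantity belonging to epoch $e$, or to its sweeps, to a multiple of $2^{-10e}$. Since $\underline h\ge1/N$, all magnitudes are polynomial in $N$, so each register has $O(\log N)$ bits.

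The only discontinuous operations affected are at most $C2^e$ comparisons of a response with a uniform node. Given the data, each node has density at most $C2^e$. So some comparison changes with probability at most $C2^{-8e}$, in which case each $Z_i$ changes by at most $C(e+1)$. Otherwise, at most $C2^e$ roundings pass through sums and uniformly Lipschitz maps, and each $Z_i$ changes by at most $C2^{-8e}$.

Summing over $i$ and $e$, the numerator changes by at most $C/\underline h$ in $L^2$. The denominator changes by at most $C$. On $\mathcal B$, this adds at most $C/n_*$ to the error. ∎

### A.5 Proof of Theorem 2

Since $v_N\ge c/n_*$, Theorem 1 and Lemma A.1 give $\widetilde r_N-\bar r_N=o_p(v_N^{1/2})$. Taylor's formula and dominated convergence give, as $h_i\to0$,

$$\mathbb E[w_i\{\phi(Y_i)-r\}]=f_X(x)B_{m,x}h_i^2+o(h_i^2),$$

$$\operatorname{Var}[w_i\{\phi(Y_i)-r\}]=h_i^{-1}\{f_X(x)^2\Sigma_{m,x}+o(1)\}.$$

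For each $\delta>0$, only boundedly many $h_i$ exceed $\delta$. Also $N^{-1}\sum h_i^2\le Cv_N^{1/2}$. Therefore

$$\mathbb E\bar r_N=r+B_{m,x}N^{-1}\sum h_i^2+o(v_N^{1/2}),\qquad \operatorname{Var}\bar r_N=v_N\{\Sigma_{m,x}+o(1)\}.$$

The independent summands of $\bar r_N$ are bounded by $C/n_*=o(v_N^{1/2})$. The Lindeberg–Feller theorem completes the proof. ∎

### A.6 Proof of Theorem 3

The next lemma is standard. Its first part is the entropic form of Chang's inequality (Impagliazzo et al., 2014). Its second uses the Gaussian linearization of Hsu et al. (2012).

**Lemma A.4.** *Let $\vartheta\in\{\pm1\}^q$ have relative entropy $\mathrm{KL}$ from the uniform law, and let $0\preceq Q\preceq\mathrm{Id}$. Then*

$$|\mathbb E\vartheta|^2\le2\,\mathrm{KL},\qquad \mathbb E\,\vartheta^\top Q\vartheta\le4\,\mathrm{KL}+2\operatorname{tr}Q .$$

*Proof.* Under the uniform law, $\mathbb E\exp\langle a,\vartheta\rangle\le\exp(|a|^2/2)$. The entropy inequality with $f=\langle a,\cdot\rangle$, where $a$ is the mean of the given law, proves the first claim.

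For a standard Gaussian vector $g$, we have $\exp(\vartheta^\top Q\vartheta/4)=\mathbb E_g\exp(\langle Q^{1/2}g,\vartheta\rangle/\sqrt2)$. Its uniform average is thus at most $\det(\mathrm{Id}-Q/2)^{-1/2}\le\exp(\operatorname{tr}Q/2)$. Apply the entropy inequality with $f=\vartheta^\top Q\vartheta/4$. ∎

**Step 1: the distributions.** Choose a closed interval in $(0,1)$ on which $J'$ is continuous and bounded away from zero. Split it into $3q$ parts of length $\Delta\asymp1/q$. Group them into consecutive triples $E_j^-,E_j^0,E_j^+$, $j=1,\dots,q$. Fix a smooth nonzero $\zeta\ge0$ supported in $(0,1)$, and put $\zeta_j(z)=\Delta\,\zeta\{(z-\inf E_j^0)/\Delta\}$.

Let $X$ be uniform on $[x-\frac12,x+\frac12]$. For $\theta\in\{\pm1\}^q$, let

$$F^\theta_{Y|u}(z)=z+\alpha\chi(u)\sum_j\theta_j\zeta_j(z),\qquad0\le z\le1 .$$

For (i), take $\chi(u)=H^s\chi_0\{(u-x)/H\}$ with $H=N^{-1/(10s+5)}$. Here $\chi_0$ is smooth and supported in $[-\frac12,\frac12]$, with $|\chi_0|\le\chi_0(0)=1$. For (ii), take $\chi\equiv N^{-1/10}$.

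In both cases $\mathbb E\chi^2(X)\le N^{-1/5}$. For a small constant $\alpha$, the conditional densities lie in $[\frac12,\frac32]$, and Assumptions 1 and 4 hold uniformly. In (ii), $Y$ is independent of $X$, so (1) holds. For $k\ge2$, the $k$th derivative of its CDF is $O(N^{-1/10}q^{k-1})$, and we will take $q\asymp S$. Until $\alpha$ and $q$ are chosen, no constant depends on them.

Two features of this family matter. First, the conditional density equals one on every $E_j^\pm$. Second, for $y\in E_j^-$,

$$\phi_\theta(y+2\Delta)-\phi_\theta(y)=\int_y^{y+2\Delta}J(F^\theta_{Y|x}(z))\,dz=d_j(y)+\kappa_j\theta_j, \tag{7}$$

where $d_j$ does not depend on $\theta$ and

$$\kappa_j=\frac12\int_{E_j^0}\{J(z+\alpha\chi(x)\zeta_j(z))-J(z-\alpha\chi(x)\zeta_j(z))\}\,dz .$$

Identity (7) is exact because $\theta_j$ takes only two values. Both arguments of $J$ stay in $E_j^0$, so $|\kappa_j|\asymp\alpha\chi(x)q^{-2}$.

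**Step 2: reduction to one block.** Draw $\theta$ uniformly and fix the algorithm's seed. In $(N/2,N]$, choose $\lfloor N/(2L)\rfloor$ disjoint blocks of $L=\lceil qN^{1/5}\rceil$ consecutive indices. On these blocks $h_i\asymp N^{-1/5}$.

Given $\theta$, consider the Doob martingale of $\check r-\bar r_N$ along the stream. Let $T$ and $T'$ be the states on entering and leaving a block. Future observations are independent of the past given $\theta$. So the martingale increment over the block is a function of $(\theta,T,T')$ minus

$$\Xi=N^{-1}\sum_{i\in\text{block}}w_i\{\phi_\theta(Y_i)-r_\theta\}.$$

Orthogonality of the increments gives

$$\mathbb E(\check r-\bar r_N)^2\ge\sum_{\text{blocks}}\mathbb E\operatorname{Var}(\Xi\mid\theta,T,T'). \tag{8}$$

**Step 3: hidden signs.** Fix a block. Let $i_j$ be its first index with $K\{(X_i-x)/h_i\}\ge1/4$ and $Y_i\in E_j^-\cup E_j^+$. The set $\{K\ge1/4\}$ has positive measure, so each index qualifies with probability at least $cN^{-1/5}/q$. Thus $i_j$ exists with probability at least $c$.

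Put $\varsigma_j=\pm1$ according as $Y_{i_j}\in E_j^\pm$. If $i_j$ does not exist, let $\varsigma_j$ be an independent fair sign. Let $\mathcal H$ consist of $T$ and the block data, with each $Y_{i_j}\in E_j^+$ replaced by $Y_{i_j}-2\Delta$.

Moving $Y_{i_j}$ between $E_j^-$ and $E_j^+$ changes neither the likelihood nor the selected indices. Hence $\varsigma$ is uniform and independent of $(\theta,\mathcal H)$. Also, $T'$ is a function of $(\mathcal H,\varsigma)$. By (7),

$$\Xi=\Xi_0(\theta,\mathcal H)+\langle v,\varsigma\rangle,\qquad v=v_0+\operatorname{diag}(\beta)\theta .$$

Here $v_0$ and $\beta$ are functions of $\mathcal H$, with $\beta_j=w_{i_j}\kappa_j/(2N)$ when $i_j$ exists and $\beta_j=0$ otherwise. For a deterministic $\bar\beta\asymp\alpha\chi(x)q^{-2}N^{-4/5}$ and a constant $c_2>0$,

$$\max_j|\beta_j|\le\bar\beta,\qquad\mathbb E\sum_j\beta_j^2\ge c_2q\bar\beta^2 .$$

**Step 4: the information bound.** Write $\mathrm{MI}$ for mutual information. The state $T$ and the block data are independent given $\theta$. Bounding relative entropy by the chi-square divergence from the uniform model gives

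$$\mathrm{MI}(\theta;\mathcal H)\le S+CL\alpha^2\,\mathbb E\chi^2(X)\le S+C\alpha^2q. \tag{9}$$

Put $\bar\varsigma=\mathbb E(\varsigma\mid\mathcal H,T')$ and $\Gamma=\mathbb E(\bar\varsigma\bar\varsigma^\top\mid\mathcal H)$. Then $0\preceq\Gamma\preceq\mathrm{Id}$. For each value of $\mathcal H$, the state $T'$ has entropy at most $S$. So the first part of Lemma A.4, averaged over $T'$, gives $\operatorname{tr}\Gamma\le2S$.

Further conditioning reduces expected variance. Therefore

$$
\begin{aligned}
\mathbb E\operatorname{Var}(\Xi\mid\theta,T,T')
&\ge\mathbb E\operatorname{Var}(\Xi\mid\theta,\mathcal H,T')=\mathbb E\,v^\top(\mathrm{Id}-\Gamma)v\\
&\ge\mathbb E\operatorname{tr}\{(\mathrm{Id}-\Gamma)\operatorname{Cov}(v\mid\mathcal H)\}\\
&\ge\mathbb E\sum_j\beta_j^2-\bar\beta^2\,\mathbb E|\mathbb E(\theta\mid\mathcal H)|^2-\bar\beta^2\,\mathbb E\,\theta^\top Q\theta ,
\end{aligned}
$$

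where $Q=\bar\beta^{-2}\operatorname{diag}(\beta)\Gamma\operatorname{diag}(\beta)$. This matrix is a function of $\mathcal H$, with $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le2S$. Apply Lemma A.4 to the law of $\theta$ given $\mathcal H$, and then use (9). The last line is at least

$$\bar\beta^2\{c_2q-6\,\mathrm{MI}(\theta;\mathcal H)-4S\}\ge\bar\beta^2(c_2q-10S-C\alpha^2q).$$

Choose $\alpha$ with $C\alpha^2\le c_2/4$, and take $q=\lceil40S/c_2\rceil$. Each block then contributes at least $c_2q\bar\beta^2/2$ to (8).

**Step 5: conclusion.** There are at least $cN^{4/5}/q$ blocks, so (8) gives

$$\mathbb E(\check r-\bar r_N)^2\ge c\,\chi(x)^2S^{-4}N^{-4/5}.$$

This holds for every seed, and hence on average over seeds. For some $\theta$, Lemma A.1 then yields

$$\|\check r-\widehat r_N\|_2\ge c\,\chi(x)S^{-2}N^{-2/5}-CN^{-4/5}.$$

We have $\chi(x)=N^{-\lambda}$ in (i) and $\chi(x)=N^{-1/10}$ in (ii). Since $S\le N^{1/7}$, the first term is at least $cN^{-11/14}$ in both cases. It dominates the second for large $N$. ∎
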